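# Worst-case convergence exponents of the quasi-Monte Carlo method for weighted expected residual minimization

Claude

*Autonomous unpublished manuscript*

*Keywords:* Stochastic variational inequality; Weighted expected residual; Quasi-Monte Carlo method; Lower bound; Local smoothing

**Abstract.** This paper studies how fast an $N$-point approximation of the weighted expected residual minimization (WERM) problem can converge. The sample is uniform on $[0,1]^m$, and the error is the worst case over bounded convex feasible sets in $\mathbb R^n$, $n\ge2$, and bounded families of smooth mappings. With $d=\min\{n-1,m\}$, the best exponent of $N^{-1}$ is
$$\gamma_k=\min\Big\{\frac kd,\ \frac12+\frac{2k-d}{2m}\Big\},$$
where $k=2$ for optimal values and $k=1$ for solutions of strongly convex problems. If $d\ge2k$ or $d=m$, this is proved among all rules with nonnegative weights. In the other cases it is proved among rules whose nodes do not cluster, which include all low-discrepancy point sets, by means of local smoothing for the wave equation. Moreover, for $d\ge3$, every uniformly distributed sequence misses the Monte Carlo order $N^{-1/2}$ for solutions on some fixed, strongly monotone affine problem.

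## 1. Introduction

When the mapping of a variational inequality depends on a random parameter, there is usually no point that solves the problem for almost every realization. Expected residual minimization (ERM), introduced by Chen and Fukushima [5], selects a point by minimizing the mean of a residual. In computations this mean is replaced by a finite sum, so the accuracy of the replacement is a basic question.

Luo and Lin [15,16] used the regularized gap function of [8] as the residual and discretized the problem by the quasi-Monte Carlo (QMC) method. Ma et al. [17] treated affine mappings with a nonlinear perturbation. Lu and Li [14] then proposed the WERM model, which combines the mean of the gap function with the mean of its square, and proved convergence of the optimal solutions and stationary points of its QMC approximations. Related models appear in [1,6,22].

The convergence theorems of [14–17] give no rate. For a fixed strongly convex problem, independent sampling has error of order $N^{-1/2}$ [20]. Rates for QMC in stochastic programming have been obtained under additional structure [12], and they approach $N^{-1}$ for randomized rules on certain two-stage linear programs [11]. The WERM integrand, however, contains the projection onto an arbitrary convex set. Its regularity in the $m$ sample variables yields only the order $N^{-2/m}$ for values and $N^{-1/m}$ for gradients. We know of no earlier lower bound for this method.

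A QMC point set is chosen without regard to the problem. We therefore ask for the best exponent that holds uniformly over bounded convex sets and smooth mappings, with a uniform sample on $[0,1]^m$ and $n\ge2$. For every weight, including ordinary ERM, the answer is the number $\gamma_k$ of the abstract. It equals $k/m$ when $m<n$. When $m\ge n$ it is strictly larger, and takes the following values.

| | $n=2$ | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|---|
| solutions (strongly convex problems) | $\frac12+\frac1{2m}$ † | $\frac12$ | $\frac13$ | $\frac1{n-1}$ |
| optimal values | $\frac12+\frac3{2m}$ † | $\frac12+\frac1m$ † | $\frac12+\frac1{2m}$ † | $\frac2{n-1}$ |

In the cases marked †, the matching lower bound requires that the nodes do not cluster. Without this restriction we determine the exponent to within $d/(4m)$. All lower bounds use strongly monotone mappings that are affine in the decision variable, and strongly convex objectives. Thus these assumptions cannot improve the rates. We also show that the obstruction of order $N^{-k/d}$ occurs, up to an arbitrarily slowly vanishing factor, on a single problem independent of $N$.

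The upper bound combines Haber's antithetic stratification [10], Bronshtein's entropy estimate [4] and chaining [7]. The first lower bound adapts Bakhvalov's bump functions [2], in the spirit of Schmidt's bound for the discrepancy of convex sets [19]. The cases marked † need more. The Fourier method of Beck and Montgomery [3,18] gives mean-square estimates, whereas a perturbation of the feasible set detects an $L^1$ quantity. We bridge this difference with the local smoothing theorem of Guth, Wang and Zhang [9].

Section 2 fixes the notation and collects the tools. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

Fix $n\ge2$, $m\ge1$, a weight $\lambda\in[0,1]$ and an integer $r\ge2m$. Put $d=\min\{n-1,m\}$, and let $P$ be Lebesgue measure on $\Omega=[0,1]^m$. For a nonempty closed convex set $S\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\times\Omega\to\mathbb R^n$, the regularized gap function is
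$$g(x,\omega)=\max_{y\in S}\Big\{(x-y)^\top F(x,\omega)-\frac\alpha2\|x-y\|_G^2\Big\}.$$
Replacing $x$ by $(\alpha G)^{1/2}x$ and $F$ by $(\alpha G)^{-1/2}F$, we may take $\alpha=1$ and $G=I$. Then $g\ge0$ for $x\in S$, and
$$g=\tfrac12|F|^2-\tfrac12\operatorname{dist}(x-F,S)^2,\qquad \nabla_xg=F+(\nabla_xF^\top-I)\big(x-\operatorname{Proj}_S(x-F)\big),\tag{1}$$
where $\nabla_xF$ is the Jacobian. For a probability measure $Q$ on $\Omega$, set
$$\phi(t)=\lambda t+(1-\lambda)t^2,\qquad \theta_Q(x)=\int\phi(g(x,\omega))\,dQ(\omega).$$
The WERM problem is to minimize $\theta=\theta_P$ over $S$. An *$N$-point rule* is a probability measure $Q$ with at most $N$ atoms, called nodes. Its approximation problem is to minimize $\theta_Q$ over $S$. We write $\nu=Q-P$ and $\nu(f)=\int f\,d\nu$.

**Definition 2.1.** The class $\mathcal P_K$ consists of the problems $(S,F)$ such that $S$ lies in the ball of radius $K$ about the origin, $F$ and $\nabla_xF$ are continuous, and $F(x,\cdot)$ and $\nabla_xF(x,\cdot)$ have $C^r(\Omega)$-norm at most $K$ for all $x\in S$. Let
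$$\Delta_2=\big|\min_S\theta_Q-\min_S\theta\big|.$$
If $\theta$ is strongly convex on $S$ with minimizer $x^*$, let $\Delta_1$ be the largest distance from $x^*$ to a stationary point of $\theta_Q$ on $S$. Define $e_2(Q)$ as the supremum of $\Delta_2$ over $\mathcal P_K$. Define $e_1(Q)$ as the supremum of $\Delta_1$ over the problems in $\mathcal P_K$ for which $\theta$ has strong convexity modulus at least $1/K$.

This class contains the affine mappings with a smooth nonlinear perturbation, subject to the stated bounds. The letters $c,C$ denote positive constants independent of $N$ and $Q$.

**Definition 2.2.** For an $N$-point rule, put
$$\Lambda(Q)=N\sup\{Q(B):B\text{ is an axis-parallel cube of side }N^{-1/m}\},\qquad W(Q)=\sup_{\operatorname{Lip}f\le1}|\nu(f)|.$$
A sequence of rules is *non-clustered* if $\Lambda(Q_N)=N^{o(1)}$.

Always $2^{-m}\le\Lambda\le N$. Also $\Lambda\le1+2^mND^*$, where $D^*$ is the star discrepancy. Hence Halton and Sobol' points, and all other low-discrepancy point sets, are non-clustered.

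Suppose $\theta$ has strong convexity modulus $\sigma$, $x\in S$, and $p^\top(z-x)\ge0$ for all $z\in S$. Strong monotonicity of $\nabla\theta$ gives
$$|x-x^*|\le\sigma^{-1}|\nabla\theta(x)-p|.\tag{2}$$
We use this with $p=0$, and with $p=\nabla\theta_Q(x)$ when $x$ is stationary for $\theta_Q$. The following convexity argument comes from [1].

**Lemma 2.1.** *Let $S$ be compact and $F(x,\omega)=Mx+b(\omega)$, with $b$ continuous and $M+M^\top\succeq2I$. Then $\theta_Q$ is convex on $S$, with modulus at least $\phi'(\min_S\int g\,dQ)$. Moreover, $g(x,\omega)\ge\frac12|x-x_\omega|^2$ on $S$, where $x_\omega$ solves the variational inequality of scenario $\omega$.*

*Proof.* The function $g(\cdot,\omega)$ is a maximum of quadratics with Hessian $M+M^\top-I\succeq I$. Its minimum on $S$ is $0$, attained at $x_\omega$, which proves the last claim. For $x,z\in S$, convexity and monotonicity of $\phi$ on $[0,\infty)$ give
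$$\phi(g(z))\ge\phi(g(x))+\phi'(g(x))\big[\nabla g(x)^\top(z-x)+\tfrac12|z-x|^2\big].$$
Integrate, and use that $\phi'$ is affine. □

We shall use two published results.

**Lemma 2.2** ([4,13]). *The nonempty compact convex subsets of a fixed ball in $\mathbb R^n$ have a Hausdorff $\epsilon$-net of log-cardinality at most $C\epsilon^{-(n-1)/2}$. A ball in $C^r(\Omega)$ has a uniform $\epsilon$-net of log-cardinality at most $C\epsilon^{-m/r}$.*

**Lemma 2.3** (local smoothing; [9, Theorem 1.2] with $p=4$). *Let $R\ge1$, and let $f$ be a function on $\mathbb R^2$ with $\hat f$ supported in $\{R/C_0\le|\xi|\le C_0R\}$. For every $\epsilon>0$,*
$$\|e^{it\sqrt{-\Delta}}f\|_{L^4(\mathbb R^2\times[1,2])}\le C(\epsilon,C_0)R^\epsilon\|f\|_{L^4(\mathbb R^2)}.$$

## 3. Upper bounds for the approximation error

Put $\varrho_k=N^{-\gamma_k}$, multiplied by $\log N$ if $d=2k<m$.

**Theorem 3.1.** *For every $N\ge2$ there is an $N$-point rule $Q$, with equal weights and $\Lambda(Q)\le C$, such that every problem in $\mathcal P_K$ satisfies*
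$$\sup_S|\theta_Q-\theta|\le C\varrho_2,\qquad\sup_S|\nabla\theta_Q-\nabla\theta|\le C\varrho_1.$$
*Consequently, $e_k(Q)\le C\varrho_k$ for $k=1,2$.*

*Proof.* Let $\mathcal F_2$ consist of the functions $\phi(g(x,\cdot))$, and $\mathcal F_1$ of the components of $\nabla_x\phi(g(x,\cdot))$. Here the problem ranges over $\mathcal P_K$ and $x$ over $S$. By (1), $\mathcal F_k$ is bounded in $C^{k-1,1}(\Omega)$.

Divide $\Omega$ into $L^m$ cubes of side $\delta=1/L$, where $L=\lfloor(N/2)^{1/m}\rfloor$. In each cube take an independent uniform point and its reflection in the center. The resulting equal-weight rule has $\Lambda\le C$. Moreover, $\nu(f)=L^{-m}\sum_jZ_j(f)$, where $Z_j(f)$ is the error of the two-point average on the $j$th cube. These errors are independent and centered, and $|Z_j(f)|\le2\|f\|_\infty$. They vanish for affine $f$, so
$$|Z_j(f)|\le C\delta^k\qquad(f\in\mathcal F_k).$$
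If $d=m$, then $\gamma_k=k/m$, and this proves the two uniform bounds.

Suppose $d=n-1<m$. If two of the feasible sets are at Hausdorff distance $\epsilon$, their squared distance functions differ by at most $C\epsilon$ on bounded sets. Adding the variational inequalities for the two projections gives
$$|\operatorname{Proj}_Sz-\operatorname{Proj}_{S'}z|^2\le\epsilon\big(\operatorname{dist}(z,S)+\operatorname{dist}(z,S')\big).$$
Approximate $S$, $x$, $F(x,\cdot)$ and $\nabla_xF(x,\cdot)$ separately in (1). Since $m/r\le1/2$, Lemma 2.2 shows that $\mathcal F_k$ contains a uniform $\epsilon$-net of log-cardinality at most $C\epsilon^{-d/k}$.

For a finite family $\mathcal G$ on which $|Z_j|\le\epsilon$, Hoeffding's inequality gives
$$\mathbb E\max_{\mathcal G}|\nu(f)|\le CN^{-1/2}\epsilon\sqrt{\log(2|\mathcal G|)}.$$
Take nets at the scales $\epsilon_i=2^{-i}\delta^k$, $0\le i\le I$, with $\epsilon_I\asymp N^{-k/d}$. Apply the inequality to the coarsest net and to the differences between successive approximants. We obtain
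$$\mathbb E\sup_{\mathcal F_k}|\nu(f)|\le CN^{-k/d}+CN^{-1/2}\sum_{i=0}^I\epsilon_i^{\,1-d/(2k)}.$$
The sum is dominated by its first term if $d<2k$, and by its last if $d>2k$. If $d=2k$ it is $O(\log N)$. In each case the right side is at most $C\varrho_k$. By Markov's inequality, one realization satisfies both bounds. The claim about $e_1$ follows from (2). □

## 4. Lower bounds for the approximation error

The problems constructed below do not depend on $K$. They belong to the classes of Definition 2.1 once $K\ge K_0(n,m,r,\lambda)$, which we assume from now on. All of them satisfy Lemma 2.1, and $\nabla\theta_Q$ is bounded and Lipschitz on $S$, uniformly in $Q$.

We use two observations. First, since $\min_S\theta_Q\le\theta_Q(x^*)$,
$$\theta_Q(x^*)-\theta(x^*)\ge-e_2(Q).\tag{3}$$
Second, suppose that from every point of $S$ within a fixed distance of $x^*$ one can move both ways along the $l$th axis inside $S$. Then
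$$|\partial_l\theta_Q(x^*)|\le Ce_1(Q).\tag{4}$$
Indeed, if $e_1(Q)$ is small, $\partial_l\theta_Q$ vanishes at a minimizer of $\theta_Q$ within distance $e_1(Q)$ of $x^*$. Otherwise (4) follows from boundedness.

### 4.1. Test problems

**Lemma 4.1.** *For $k=1,2$ and $b\in C^r(\Omega)$, we have $|\nu(b)|\le Ce_k(Q)\|b\|_{C^r}$.*

*Proof.* We may assume that $\int b\,dP=0$ and that $\|b\|_{C^r}$ is a small constant. Let $S$ be the centered disc of radius $3$ in $\mathbb R^2\times\{0\}$. Take $F=x-\Phi(\omega)$, with $\Phi$ in the plane of $S$ and close to
$$V(\omega)=(\cos2\pi\omega_1,\sin2\pi\omega_1).$$
Then $g=\frac12|x-\Phi|^2$, and $\theta$ is uniformly strongly convex. Also
$$\nabla\theta_Q(0)=-\int T(\Phi)\,dQ,\qquad T(z)=\phi'(|z|^2/2)z.$$
The map $T$ is a diffeomorphism of $\mathbb R^2\setminus\{0\}$ that fixes the unit circle.

For $k=1$, take $\Phi=T^{-1}(V\pm(b,0))$. For both signs $x^*=0$. Apply (4) to both problems and subtract.

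For $k=2$, define $a(\omega)>0$ by $\phi(a^2/2)=\phi(1/2)\pm b$, and put $p=a\phi'(a^2/2)$. Take $\Phi=a(\cos\vartheta,\sin\vartheta)$, where
$$\vartheta(\omega)=2\pi\,\frac{\int_0^{\omega_1}p(s,\omega_2,\dots,\omega_m)\,ds}{\int_0^1p(s,\omega_2,\dots,\omega_m)\,ds}.$$
The integral of $T(\Phi)$ over $\omega_1$ vanishes, so $x^*=0$. Now (3) reads $\pm\nu(b)\ge-e_2(Q)$. □

Next we construct convex sets whose squared distance function is prescribed exactly on a hyperplane. Fix a smooth function $\beta$ that vanishes on $(-\infty,1/4]$ and has $\beta''>0$ on $(1/4,\infty)$. For $u,y\in\mathbb R^d$, put
$$\zeta_0(u)=\beta(|u|^2),\qquad f_0=\tfrac12\zeta_0^2,\qquad\rho_0(y)=\min_u\{\tfrac12|y-u|^2+f_0(u)\}.$$
The minimizer is $p_0(y)=y-\nabla\rho_0(y)$, the inverse of $u\mapsto u+\nabla f_0(u)$. Thus $\rho_0$ is smooth and radial, and
$$0\preceq\nabla^2\rho_0\prec I,\qquad\rho_0(y)\le\tfrac12(|y|-\tfrac12)_+^2.$$
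Furthermore, $\nabla\rho_0(y)$ is a multiple of $y$ with factor in $[0,1]$, and $|p_0(y)|>1/2$ whenever $|y|>1/2$.

Let $D$ and $D'$ be the closed cubes of sides $1/4$ and $1/8$ centered at $y_*=(3/4,0,\dots,0)$. For a sufficiently small constant $\kappa_0>0$, let
$$\mathcal B=\{\psi\in C^2(\mathbb R^d):\operatorname{supp}\psi\subset D,\ \|\psi\|_{C^2}\le\kappa_0\}.$$

**Lemma 4.2.** *For each $\psi\in\mathcal B$ there is a closed convex set $S_\psi\subset\mathbb R^d\times(-\infty,0]$, contained in the ball of radius $\sqrt d+2$ and containing $\{|u|\le\frac12\}\times[-1,0]$, such that*
$$\tfrac12\operatorname{dist}((y,0),S_\psi)^2=\rho_0(y)+\psi(y)\qquad(|y|\le\sqrt d+2).$$

*Proof.* Put $\rho=\rho_0+\psi$ and $p(y)=y-\nabla\rho(y)$. For small $\kappa_0$, the Jacobian of $p$ is positive definite everywhere. Since $p=p_0$ outside $D$, it is a $C^1$ diffeomorphism of $\mathbb R^d$, with $p(D)=p_0(D)$.

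Define $f(p(y))=\rho(y)-\frac12|\nabla\rho(y)|^2$. Differentiation gives
$$\nabla f(p(y))=\nabla\rho(y),\qquad\nabla^2f(p(y))=\nabla^2\rho(y)\,(I-\nabla^2\rho(y))^{-1}.$$
Hence $f=f_0$ outside $p_0(D)$, and $f\to f_0$ in $C^2$, uniformly over $\mathcal B$, as $\kappa_0\to0$. On the compact set $p_0(D)$ we have $\zeta_0>0$ and $\nabla^2\zeta_0\succ0$. Therefore, for small $\kappa_0$, the function $\zeta=\sqrt{2f}$ is well defined and convex, and it vanishes for $|u|\le1/2$.

Half the squared distance from $(y,0)$ to $\{(u,v):v\le-\zeta(u)\}$ is $\min_u\{\frac12|y-u|^2+f(u)\}$. This minimum is attained at $p(y)$ and equals $\rho(y)$. The set contains the origin, so the projection of $(y,0)$ has norm at most $|y|$. Its intersection with the stated ball is the required $S_\psi$. □

Let $Y_0(\omega)=(2\omega_1-1,\dots,2\omega_d-1)$. Call a $C^r$ map $Y:\Omega\to[-1,1]^d$ *admissible* if it equals $Y_0$ outside a set of measure at most $\eta$, a small constant. For such $Y$ and $|u_0|<1/4$, define the test problem $\mathcal T(\psi,Y,u_0)$ by
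$$x=(u,v),\qquad S=S_\psi,\qquad F(x,\omega)=(2u-u_0-Y(\omega),\ v).$$
If $n>d+1$, append zero coordinates to $S$ and put $F_i=x_i$ for them. By (1) and Lemma 4.2, for $|u|\le1/2$ and $y=Y(\omega)+u_0-u$,
$$g=\tfrac12|u-y|^2+\tfrac12v^2-(\rho_0+\psi)(y),\qquad\nabla_ug=2(u-y)+\nabla(\rho_0+\psi)(y).\tag{5}$$
When $|Y(\omega)|\le1/2$, the scenario solution is $x_\omega=((u_0+Y(\omega))/2,0)$. For small $\eta$, Lemma 2.1 therefore gives $\int g\,dP\ge c$ on $S$. Thus the test problems are uniformly strongly convex.

### 4.2. Arbitrary rules and a fixed problem

Write $\mathcal T(\psi)=\mathcal T(\psi,Y_0,0)$. These problems share one mapping, which is affine in $(x,\omega)$. Fix a smooth probability density $\chi$ supported in the unit ball, and let $\chi_s$ denote its rescaling to the ball of radius $s$.

**Lemma 4.3.** *There are $w_0,c>0$ with the following property. Let $Q$ be an $N$-point rule with $W(Q)\le w_0$, let $\psi_0\in\mathcal B$, and let $0<\kappa\le\kappa_0-\|\psi_0\|_{C^2}$. For each $k\in\{1,2\}$ there is $\psi\in\mathcal B$ with $\|\psi\|_{C^2}\le\kappa$ such that $\Delta_k\ge c\kappa N^{-k/d}$ for $\mathcal T(\psi_0)$ or for $\mathcal T(\psi_0+\psi)$.*

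*Proof.* By symmetry, $\nabla\theta(0)=0$ for $\mathcal T(0)$. Throughout $\mathcal B$, (2) therefore shows that the minimizers $x^*$ of $\theta$ and $\hat x$ of $\theta_Q$ satisfy
$$|x^*|\le C\kappa_0,\qquad|\hat x-x^*|\le Cw_0.$$
For small $w_0$, Lemma 2.1 shows that $\theta_Q$ is also uniformly strongly convex. By (5), both minimizers have $v=0$, and the respective gradients vanish there. We have $\frac12|y|^2-\rho_0(y)\ge1/8$ on $D$. So for small $\kappa_0,w_0$, at all these minimizers,
$$g\ge\tfrac1{16},\qquad\phi'(g)\ge\tfrac18\qquad\text{whenever }y\in D.$$
Under $P$, the variable $y=Y_0-u$ has constant density $2^{-d}$ on $D$.

Now let $x^*=(u^*,0)$ and $\hat x=(\hat u,0)$ refer to $\mathcal T(\psi_0)$. Put $y_i=Y_0(\omega^i)-\hat u$ for the nodes $\omega^i$. Let $h=c_0N^{-1/d}$, and let $A$ be the set of points of $D'$ at distance more than $h$ from every $y_i$. For small $c_0$ we have $|A|\ge|D'|/2$.

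*Optimal values.* Take $\psi=c\kappa h^2\,1_A*\chi_h$, with $c$ so small that $\|\psi\|_{C^2}\le\kappa$. Both $\psi$ and $\nabla\psi$ vanish at every $y_i$. Adding $\psi$ therefore changes neither the value nor the gradient of $\theta_Q$ at $\hat x$. By convexity, the discrete optimal value is unchanged. On the other hand, $\theta(x^*)$ decreases by at least $2^{-d-3}\int\psi\ge c\kappa h^2$. Hence the true optimal value decreases by at least this amount, and one of the two errors is at least half of it.

*Solutions.* Put $w_u(y)=\phi'(\frac12|u-y|^2-\rho_0(y)-\psi_0(y))$. By (5), adding $\psi$ changes $\nabla_u\phi(g)$ at $(u,0)$ by
$$w_u(y)\nabla\psi(y)+O(\|\psi\|_\infty).\tag{6}$$
Let $\mu$ be the measure with mass $Q(\{\omega^i\})w_{\hat u}(y_i)$ at each $y_i\in D$. Fix a small $h_0<1/16$, and take $c_0\le h_0$. Then $\mu(1_A*\chi_h)=0$, whereas
$$\mu(1_A*\chi_{h_0})\ge\tfrac18\big(2^{-d}|A|-Cw_0/h_0\big)\ge c_1$$
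once $w_0$ is small in terms of $h_0$. The constant $c_1$ does not depend on $h_0$.

Define $\psi_{s,l}=s^2\,1_A*(z_l\chi(z))_s$, with the same $L^1$-normalized rescaling. For $s\le h_0$ these functions are supported in $D$, and
$$\|\nabla^j\psi_{s,l}\|_\infty\le Cs^{2-j}\quad(j\le2),\qquad\frac{\partial}{\partial s}(1_A*\chi_s)=-s^{-2}\sum_{l=1}^d\partial_l\psi_{s,l}.$$
Integrate the identity against $\mu$ and over $[h,h_0]$. Since $\int_h^{h_0}(h+s^{3/2})s^{-2}\,ds\le3$, there are $s\in[h,h_0]$ and $l$ with
$$|\mu(\partial_l\psi_{s,l})|\ge\frac{c_1}{3d}(h+s^{3/2}).$$
Take $\psi=c\kappa\psi_{s,l}$. By (6) and the Lipschitz continuity of the gradient, the discrete minimizer moves by at least
$$c\kappa(h+s^{3/2})-C\kappa s^2.$$
Integration by parts gives $\int w_{u^*}\nabla\psi\,dy=O(\kappa s^2)$. By (6) and (2), the true minimizer thus moves by at most $C\kappa s^2$. For small $h_0$, the terms in $s^2$ are absorbed by the term in $s^{3/2}$. The two solution errors then sum to at least $c\kappa h$. □

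**Theorem 4.1.** *Every $N$-point rule satisfies $e_k(Q)\ge cN^{-k/d}$ for $k=1,2$.*

*Proof.* If $W(Q)\le w_0$, apply Lemma 4.3 with $\psi_0=0$ and $\kappa=\kappa_0$. Otherwise, mollifying a Lipschitz function gives $b$ with $\|b\|_{C^r}\le C$ and $|\nu(b)|\ge w_0/2$. Lemma 4.1 then gives $e_k(Q)\ge c$. □

**Theorem 4.2.** *Let $Q_N$ be $N$-point rules converging weakly to $P$, and let $0<\varepsilon_N\to0$. There is a single problem, with $F$ affine in $(x,\omega)$ and strongly monotone and with $\theta$ strongly convex, such that*
$$\limsup_{N\to\infty}\frac{\Delta_k(Q_N)}{\varepsilon_NN^{-k/d}}=\infty\qquad(k=1,2).$$

*Proof.* Choose $N_0$ such that $W(Q_N)\le w_0$ for $N\ge N_0$. For integers $L\ge N_0$, let $\mathcal A_{k,L}$ consist of those $\psi\in\mathcal B$ for which $\mathcal T(\psi)$ satisfies
$$\Delta_k(Q_N)\le L\varepsilon_NN^{-k/d}\qquad\text{for all }N\ge L.$$
By (5) and uniform strong convexity, the minimizers and optimal values depend continuously on $\psi$. Hence $\mathcal A_{k,L}$ is closed.

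If it had nonempty interior, Lemma 4.3 would give $c\kappa\le L\varepsilon_N$ for a fixed $\kappa>0$ and all large $N$. This is impossible. Since $\mathcal B$ is complete, Baire's theorem provides a $\psi$ outside all the sets $\mathcal A_{k,L}$. □

**Remark 4.1.** On any fixed problem $\mathcal T(\psi)$, independent sampling gives $|\hat x-x^*|\le C|\nabla\theta_Q(x^*)|$ with probability tending to one. The right side is $O(N^{-1/2})$ in probability. Thus, if $n\ge4$ and $m\ge3$, every QMC sequence is infinitely often polynomially less accurate than Monte Carlo on some fixed problem.

### 4.3. Low-dimensional problems

Theorem 4.1 has exponent $\gamma_k$ unless $d<\min\{2k,m\}$. We now assume this inequality, so either $k=2$ or $k=d=1$. Put
$$E=e_k(Q),\qquad\ell=m-d\ge1,\qquad\delta=N^{-1/m}.$$
The first step converts optimization errors into integration errors for compositions.

**Lemma 4.4.** *If $\eta$ is small, then every admissible $Y$ and every $f\in C^k(\mathbb R^d)$ supported in $D$ satisfy*
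$$|\nu(f\circ Y)|\le CE\|f\|_{C^k}.$$
*The constant $C$ and the required $K_0$ depend on $Y$ only through a bound on $\|Y\|_{C^r}$.*

*Proof.* Let $\mathcal E<\infty$ be the supremum of $|\nu(f\circ Y)|$ over such $f$ with $\|f\|_{C^k}\le1$. Take $\psi\in\mathcal B$ with $\|\psi\|_{C^2}\le\kappa$, and write $b_u(y)=\frac12|u-y|^2-\rho_0(y)$. By (5) and convexity, $(u_0,0)$ solves the WERM problem $\mathcal T(\psi,Y,u_0)$ if $u_0$ is a small zero of
$$\Gamma(u)=\int\phi'\big(b_u(Y)-\psi(Y)\big)\big[2(u-Y)+\nabla(\rho_0+\psi)(Y)\big]\,dP.$$
This is a polynomial in $u$. For $\psi=0$ and $Y=Y_0$ it vanishes at $0$, where its Jacobian is
$$\int\big[2\phi'(b_0(Y_0))I+2(1-\lambda)\big(2Y_0-\nabla\rho_0(Y_0)\big)Y_0^\top\big]\,dP\succ0.$$
In general its coefficients change by $O(\kappa+\eta)$. The implicit function theorem gives a zero with $|u_0|\le C(\kappa+\eta)$. We use this $u_0$, so that $y=Y(\omega)$ at the minimizer.

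If $k=2$, the integrand at the minimizer is, as a function of $y$,
$$\phi(b_{u_0}-\psi)=\phi(b_{u_0})+\mathcal L\psi+\mathcal R,\qquad\mathcal L\psi=-\phi'(b_0)\psi.$$
If $k=d=1$, the integrand of the $u$-derivative is
$$\phi'(b_{u_0})[2(u_0-y)+\rho_0']+\mathcal L\psi+\mathcal R,\qquad\mathcal L\psi=\phi'(b_0)\psi'-2(1-\lambda)(\rho_0'-2y)\psi.$$
In both cases the first term is smooth, so Lemma 4.1 applies to its composition with $Y$. The remainder is supported in $D$ and satisfies $\|\mathcal R\|_{C^k}\le C_1\kappa(\kappa+\eta)$, with $C_1$ independent of $Y$. Apply (3) to $\psi$ and $-\psi$ when $k=2$, and apply (4) when $k=1$. We obtain
$$|\nu((\mathcal L\psi)\circ Y)|\le CE+C_1\kappa(\kappa+\eta)\mathcal E.\tag{7}$$

Let $\|f\|_{C^k}\le1$, with support in $D$. Recall that $\phi'(b_0)\ge1/4$ on $D$. For $k=2$, division solves $\mathcal L\psi=f$ with $\|\psi\|_{C^2}\le C$.

For $k=1$, fix a smooth nonzero bump $f_*\ge0$ in the interval $D$. Solve the linear differential equation $\mathcal L\psi=f-af_*$ with $\psi=0$ to the left of $D$. Its integrating factor is positive, so a bounded choice of the constant $a$ makes $\psi$ vanish to the right of $D$ as well. Again $\|\psi\|_{C^2}\le C$, and Lemma 4.1 controls $\nu(f_*\circ Y)$.

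In either case, multiply $\psi$ by $c\kappa$ and use (7). This gives
$$c\kappa\mathcal E\le CE+C_1\kappa(\kappa+\eta)\mathcal E,$$
with $c$ independent of $Y$. Small fixed $\kappa$ and $\eta$ now give $\mathcal E\le CE$. □

Fix a closed cube $\Omega_0$ whose concentric double lies in $\Omega$ and has volume at most $\eta$. For $R\ge1$ and an integer $J\ge2$, put
$$E_R=(R^kE)^{1-1/J},\qquad\|f\|_{J,R}=\max_{j\le J}R^{-j}\|\nabla^jf\|_\infty.$$
Constants may now depend on $J$ and on a parameter $\epsilon>0$.

**Lemma 4.5.** *Let $\Psi:\Omega\to\mathbb R^d$ and $a:\Omega\to\mathbb R$ range over fixed bounded subsets of $C^r$, with $a$ supported in $\Omega_0$. Then, for smooth $f$ on $\mathbb R^d$,*
$$\big|\nu\big(a\cdot R^{-1}(\partial_1f)\circ\Psi\big)\big|\le CE_R\|f\|_{J,R}.$$

*Proof.* Assume $\|f\|_{J,R}\le1$. Take a smooth cutoff $0\le\chi_1\le1$ that equals $1$ on $\Omega_0$ and is supported in its double. Choose $c>0$ so that $y_*+c(\Psi+\tau a\mathbf e_1)$ takes values in $D'$ for $|\tau|\le1$, where $\mathbf e_1$ is the first coordinate vector. The maps
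$$Y^\tau=(1-\chi_1)Y_0+\chi_1\big[y_*+c(\Psi+\tau a\mathbf e_1/R)\big]$$
are admissible and bounded in $C^r$.

Let $\tilde f(y)$ be $f((y-y_*)/c)$ multiplied by a cutoff that is supported in $D$ and equals $1$ on $D'$. Put $H(\tau)=\nu(\tilde f\circ Y^\tau)$. By Lemma 4.4,
$$\|H\|_\infty\le C\min\{1,R^kE\}\qquad\text{on }[-1,1].$$
The integrand depends on $\tau$ only on the support of $a$, where it equals $f(\Psi+\tau a\mathbf e_1/R)$. Hence $\|H^{(J)}\|_\infty\le C$, and $H'(0)$ is the quantity to be estimated. The Landau–Kolmogorov inequality
$$|H'(0)|\le C\big(\|H\|_\infty^{1-1/J}\|H^{(J)}\|_\infty^{1/J}+\|H\|_\infty\big)$$
finishes the proof. □

We apply this lemma to maps whose level sets are built from circular arcs. Fix a smooth cutoff $\chi_0$, supported in $\Omega_0$ and equal to $1$ on a smaller cube, and put $\nu_0=\chi_0\nu$. A *sector of size $R$* is a set
$$\{\xi\in\mathbb R^m:R/2\le|\xi|\le2R,\ \max_i|\xi_i|\le2\xi_j\},\qquad 1\le j\le m,$$
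or its reflection through the origin.

**Lemma 4.6.** *There is $R_*$ such that, if $R\ge R_*$ and the Fourier transform of a Schwartz function $f$ is supported in a sector of size $R$, then*
$$|\nu_0(f)|\le CR^{\ell/2+\epsilon}\|f\|_4\,\min\Big\{R^{d/4}E_R,\ \big(R^{-\ell/2}\Lambda(Q)^{1/2}E_R\big)^{1/2}(1+R\delta)^{m/4}\Big\}.$$

*Proof.* By conjugation and relabeling, assume the sector is the displayed one with $j=\ell+1$. Write $\omega=(s,z)\in\mathbb R^\ell\times\mathbb R^d$, so that $\xi_*=\xi_{\ell+1}$ is dual to $z_1$.

Choose a Schwartz function $\varphi$ such that $\hat\varphi=1$ on the sector of size $1$ and
$$\operatorname{supp}\hat\varphi\subset\{1/4\le|\xi|\le4,\ \max_i|\xi_i|\le3\xi_*\}.$$
Then $\varphi=\partial_{z_1}\tilde\varphi$ for a Schwartz function $\tilde\varphi$. Write $\varphi_R=R^m\varphi(R\,\cdot)$, and define $\tilde\varphi_R$ likewise.

*Step 1: representation by arcs.* Fix $0\le b\in C_c^\infty(-1,1)$, positive on $[-0.95,0.95]$. For $t\in[1,2]^\ell$, define
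$$A_th(s,z)=\int h\Big((s_j-t_jw_j)_{j\le\ell},\ z_1-\sum_jt_j\sqrt{1-w_j^2},\ z_2,\dots,z_d\Big)\prod_jb(w_j)\,dw.$$
This convolution has the multiplier $\prod_j\mathfrak m(t_j\xi_j,t_j\xi_*)$, where
$$\mathfrak m(p)=\int e^{-i(p_1w+p_2\sqrt{1-w^2})}b(w)\,dw.$$
For $|p_1|\le3p_2$, the phase has the single critical point $w=p_1/|p|$. It is nondegenerate, and $b$ is positive there. Stationary phase [21, Chapter 1] gives $\mathfrak m(p)=e^{-i|p|}\mathfrak a(p)$ in this cone, where, for large $|p|$,
$$|\nabla^j\mathfrak a(p)|\le C_j|p|^{-1/2-j},\qquad|\mathfrak a(p)|\ge c|p|^{-1/2}.\tag{8}$$

For $R\ge R_*$ we can therefore define $h_t$ by dividing $\hat f$ by the multiplier. Then $f=A_t(\varphi_R*h_t)$. By (8),
$$R^{-\ell/2}\hat\varphi(\xi/R)\Big/\prod_j\mathfrak a(t_j\xi_j,t_j\xi_*)$$
is the Fourier transform of a kernel whose $L^1$-norm is bounded uniformly in $t$ and $R$. Hence
$$\|h_t\|_4\le CR^{\ell/2}\Big\|\prod_{j=1}^\ell e^{it_j\sqrt{-\Delta_{s_j,z_1}}}f\Big\|_4.$$
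Each wave operator preserves the Fourier support, on which $|(\xi_j,\xi_*)|\asymp R$. Apply Lemma 2.3 successively in the planes $(s_j,z_1)$, integrating the other variables by Fubini's theorem. We get
$$\|h\|_{L^4(\mathbb R^m\times[1,2]^\ell)}\le CR^{\ell/2+\epsilon}\|f\|_4.$$
Put $V_t(\omega')=\nu_0\big((A_t\varphi_R)(\cdot-\omega')\big)$. For every $t$ we have $\nu_0(f)=\int h_tV_t$. Averaging in $t$ and using Hölder's inequality,
$$|\nu_0(f)|\le CR^{\ell/2+\epsilon}\|f\|_4\,\sup_t\|V_t\|_{4/3}.\tag{9}$$

*Step 2: estimates for $V_t$.* Substituting $q_j=s_j-t_jw_j$ gives
$$\chi_0(\omega)A_th(\omega)=\int a_q(\omega)\,h(q,\Psi_q(\omega))\,dq,$$
where $q$ ranges over a fixed bounded set and
$$a_q=\chi_0\prod_j\frac1{t_j}b\Big(\frac{s_j-q_j}{t_j}\Big),\qquad\Psi_q=\Big(z_1-\sum_j\sqrt{t_j^2-(s_j-q_j)^2},\ z_2,\dots,z_d\Big).$$
Extend $\sqrt{1-w^2}$ smoothly from the support of $b$ to $\mathbb R$. Then $a_q$ and $\Psi_q$ lie in fixed bounded subsets of $C^r(\Omega)$. Lemma 4.5 gives, for smooth $U$,
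$$|\nu_0(A_t[R^{-1}\partial_{z_1}U])|\le CE_R\int_{|q|\le C}\|U(q,\cdot)\|_{J,R}\,dq.$$
First take $U=\tilde\varphi_R*\sigma$ with arbitrary $\|\sigma\|_\infty\le1$. Then take $U=\tilde\varphi_R(\cdot-\omega')$. The integral is at most $C$ in the first case and $CR^{m-\ell}$ in the second. Therefore
$$\|V_t\|_1\le CE_R,\qquad\|V_t\|_\infty\le CR^dE_R.$$

Next, $\|\nu_0*\varphi_R(-\,\cdot)\|_1\le C$. Summing over cubes of side $\delta$ bounds the $L^\infty$-norm of this convolution by $C\Lambda(Q)(1+R\delta)^m$. By (8) and Plancherel's theorem,
$$\|V_t\|_2\le CR^{-\ell/2}\Lambda(Q)^{1/2}(1+R\delta)^{m/2}.$$
Finally,
$$\|V_t\|_{4/3}\le\min\big\{\|V_t\|_1^{3/4}\|V_t\|_\infty^{1/4},\ \|V_t\|_1^{1/2}\|V_t\|_2^{1/2}\big\}.$$
Substitution into (9) proves the lemma. □

**Theorem 4.3.** *Suppose $d<\min\{2k,m\}$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that every $N$-point rule satisfies*
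$$e_k(Q)\ge c_\epsilon N^{-\gamma_k-\epsilon}\max\big\{\Lambda(Q)^{-1/2},\ N^{-d/(4m)}\big\}.$$

*Proof.* Fix a closed cube in the interior of $\{\chi_0=1\}$. Let $A$ consist of its points at distance more than $h=c\delta$ from all nodes. For small $c$, the set $A$ fills at least half of the cube. With $\chi$ now a mollifier on $\mathbb R^m$, the function $f=1_A*\chi_h$ is supported in $\{\chi_0=1\}$ and vanishes at every node. Thus $|\nu_0(f)|=|A|\ge c$.

A smooth partition of unity in frequency gives
$$f=f_{\rm low}+\sum_{R\ge R_*}\sum_{j=1}^{2m}f_{R,j},$$
where $R$ is dyadic and each $\hat f_{R,j}$ is supported in a sector of size $R$. Since $\|f\|_\infty\le1$ and $\|\nabla^Lf\|_4\le C_L\delta^{-L}$, for every $L$ we have
$$\|f_{\rm low}\|_{C^r}\le C,\qquad\|f_{R,j}\|_4\le C_L(1+R\delta)^{-L}.$$
Apply Lemma 4.1 to $\chi_0f_{\rm low}$ and Lemma 4.6 to the other terms. For large $L$, the sums are dominated by $R\asymp1/\delta$. With $\bar E=(E\delta^{-k})^{1-1/J}$, we obtain
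$$c\le CE+C\delta^{-\epsilon}\min\Big\{\delta^{-\ell/2-d/4}\bar E,\ \big(\delta^{-\ell/2}\Lambda(Q)^{1/2}\bar E\big)^{1/2}\Big\}.$$
Either $E\ge c$, or
$$(E\delta^{-k})^{1-1/J}\ge c\,\delta^{\ell/2+2\epsilon}\max\{\Lambda(Q)^{-1/2},\delta^{d/4}\}.$$
Now $\delta^{k+\ell/2}=N^{-\gamma_k}$ and $2^{-m}\le\Lambda(Q)\le N$. Taking $J$ large and renaming $\epsilon$ proves the theorem. □

**Corollary 4.1.** *Let $K\ge K_0$ and $k\in\{1,2\}$.*

*(i) If $d>2k$ or $d=m$, the infimum of $e_k(Q)$ over all $N$-point rules has exact order $N^{-\gamma_k}$. If $d=2k<m$, it lies between $cN^{-1/2}$ and $CN^{-1/2}\log N$.*

*(ii) In all cases, every non-clustered sequence satisfies $e_k(Q_N)\ge N^{-\gamma_k-o(1)}$, and some non-clustered sequence of equal-weight rules satisfies $e_k(Q_N)\le N^{-\gamma_k+o(1)}$.*

*Proof.* Combine Theorems 3.1, 4.1 and 4.3. □

## 5. Conclusions

For smooth data, bounded convex feasible sets and a uniform sample, the convergence theorems of [14] can be strengthened to the uniform exponents $\gamma_k$, with strong convexity assumed for solutions. No low-discrepancy point set gives a larger exponent. In particular, the usual QMC order $N^{-1+o(1)}$ is unattainable uniformly for solutions whenever $n,m\ge2$, whatever the weight.

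Two gaps remain. There is a logarithmic factor when $d=2k<m$. When $d<\min\{2k,m\}$, the lower bound loses $N^{\epsilon}$, and for rules with arbitrary clustering the best exponent is located only in $[\gamma_k,\gamma_k+d/(4m)]$. The results do not exclude faster convergence on a particular feasible set, or for rules adapted to the problem.

## References

[1] R.P. Agdeppa, N. Yamashita, M. Fukushima, Convex expected residual models for stochastic affine variational inequality problems and its application to the traffic equilibrium problem, Pac. J. Optim. 6 (2010) 3–19.

[2] N.S. Bakhvalov, On the approximate calculation of multiple integrals, J. Complexity 31 (2015) 502–516 (Russian original 1959).

[3] J. Beck, W.W.L. Chen, Irregularities of Distribution, Cambridge University Press, 1987.

[4] E.M. Bronshtein, ε-entropy of convex sets and functions, Siberian Math. J. 17 (1976) 393–398.

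[5] X. Chen, M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, Math. Oper. Res. 30 (2005) 1022–1038.

[6] X. Chen, R.J.-B. Wets, Y. Zhang, Stochastic variational inequalities: residual minimization smoothing sample average approximations, SIAM J. Optim. 22 (2012) 649–673.

[7] R.M. Dudley, Uniform Central Limit Theorems, Cambridge University Press, 1999.

[8] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program. 53 (1992) 99–110.

[9] L. Guth, H. Wang, R. Zhang, A sharp square function estimate for the cone in $\mathbb R^3$, Ann. of Math. 192 (2020) 551–581.

[10] S. Haber, A modified Monte-Carlo quadrature. II, Math. Comp. 21 (1967) 388–397.

[11] H. Heitsch, H. Leövey, W. Römisch, Are quasi-Monte Carlo algorithms efficient for two-stage stochastic programs?, Comput. Optim. Appl. 65 (2016) 567–603.

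[12] T. Homem-de-Mello, On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling, SIAM J. Optim. 19 (2008) 524–551.

[13] A.N. Kolmogorov, V.M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (2) (1959) 3–86.

[14] F. Lu, S.-J. Li, Method of weighted expected residual for solving stochastic variational inequality problems, Appl. Math. Comput. 269 (2015) 651–663.

[15] M.J. Luo, G.H. Lin, Expected residual minimization method for stochastic variational inequality problems, J. Optim. Theory Appl. 140 (2009) 103–116.

[16] M.J. Luo, G.H. Lin, Convergence results of the ERM method for nonlinear stochastic variational inequality problems, J. Optim. Theory Appl. 142 (2009) 569–581.

[17] H.Q. Ma, M. Wu, N.J. Huang, J.P. Xu, Expected residual minimization method for stochastic variational inequality problems with nonlinear perturbations, Appl. Math. Comput. 219 (2013) 6256–6267.

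[18] H.L. Montgomery, Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis, American Mathematical Society, 1994.

[19] W.M. Schmidt, Irregularities of distribution. IX, Acta Arith. 27 (1975) 385–396.

[20] A. Shapiro, D. Dentcheva, A. Ruszczyński, Lectures on Stochastic Programming: Modeling and Theory, SIAM, 2009.

[21] C.D. Sogge, Fourier Integrals in Classical Analysis, second ed., Cambridge University Press, 2017.

[22] Y. Zhao, Z.Y. Peng, Y.-B. Zhao, Robust weighted expected residual minimization formulation for stochastic vector variational inequalities, J. Nonlinear Sci. Appl. 10 (2017) 5825–5833.
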